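# How many parallel chains does the nearest neighbor Kullback criterion need in high dimension?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chauveau and Vandekerkhove (2020) monitor an MCMC algorithm through a nearest neighbor estimate of the Kullback divergence between $N$ parallel chains and a reference $N$-sample. Convergence is declared when the estimate settles near zero. We determine how large $N$ must be for this to happen when both samples are exact draws from the target. Let the target on $\mathbb R^d$ be a product of blocks of bounded size, with bounded densities and moments, and let $\kappa$ be its kurtosis. When $N\to\infty$ at most polynomially in $d$, we prove that the estimate is asymptotically normal. Its variance is of order $dN^{-2/(\kappa+1)}$ times a power of $\log N$, and we identify the constant. The estimate tends to zero if and only if $N\gg d^{(\kappa+1)/2}/(\log d)^{(3\kappa+1)/4}$, and averaging over iterations does not lower this threshold. For a spherical Student target it diverges whenever $N\to\infty$ and $\log N=o(d^{1/5})$. Symmetrization removes the leading error. For the product targets, the symmetrized estimate tends to zero in mean square if and only if $N\gg d/\log d$. For the Student target, $d^2\ll N\le e^d$ suffices.

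**keywords.** MCMC convergence criterion, Kullback divergence, nearest neighbor estimation, high dimension, hubness, central limit theorem.

## 1 Introduction

The quality of a Markov Chain Monte Carlo (MCMC) algorithm with target density $f$ on $\mathbb R^d$ can be measured by the Kullback divergence $\mathcal K(p^t,f)$, where $p^t$ is the density of the chain at iteration $t$. Chauveau and Vandekerkhove (2020) estimate it from the positions $X=(X_1,\dots,X_N)$ of $N$ independent chains at time $t$ and a reference sample $Y=(Y_1,\dots,Y_N)$. They use the two-sample nearest neighbor ("2-NN") estimate of Wang et al. (2009),

$$
\hat K=\hat K(X,Y)=\frac dN\sum_{i=1}^N\log\frac{\min_j|X_i-Y_j|}{\min_{j\ne i}|X_i-X_j|}+\log\frac N{N-1}. \tag{1}
$$

(Their Equation (7) is printed with the opposite sign, which affects none of our theorems.)

Their case for (1) is that the large biases of its two halves cancel when $p^t\approx f$. They check numerically that $\hat K\approx0$ for two samples from the same Gaussian or Student law, up to $d=50$. They then build an automatic rule which requires a moving average of $\hat K$ to be close to zero.

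We ask how far this can be pushed in dimension. Throughout, $X$ and $Y$ are independent $N$-samples from $f$. This is the ideal case, which the rule should accept. By coupling, statements in distribution about $\hat K$ carry over to actual chains when $N\|p^t-f\|_{TV}\to0$.

The bias does cancel, but the fluctuations decay more slowly than $N^{-1/2}$. Under assumptions (A1–3) of Section 4, the number of chains needed to keep $\hat K$ near zero is a power of $d$ fixed by the kurtosis. For independent and identically distributed (iid) coordinates, and up to logarithmic factors, the thresholds are as follows.

| Coordinates | Kurtosis | Chains needed by $\hat K$ | After symmetrization |
|---|---|---|---|
| uniform | $9/5$ | $d^{7/5}$ | $d$ |
| Gaussian | $3$ | $d^{2}$ | $d$ |
| Laplace | $6$ | $d^{7/2}$ | $d$ |
| exponential | $9$ | $d^{5}$ | $d$ |

The last column refers to the mean square of

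$$
\hat J=\hat K(X,Y)+\hat K(Y,X). \tag{2}
$$

Section 2 reviews earlier work. Section 3 isolates the leading term of $\hat K$ for a general target. Section 4 proves the central limit theorem and the resulting threshold. Section 5 treats $\hat J$, and Section 6 the Student example. Technical lemmas are proved in the Appendix.

## 2 Earlier results and objectives

**Fixed dimension.** The consistency of (1) is studied by Wang et al. (2009) and Bulinski and Dimitrov (2021). Zhao and Lai (2020) bound its variance by $N^{-1}$ up to logarithmic factors, with constants depending on $d$. Root-$N$ limit theorems are given by Delattre and Fournier (2017) for the entropy, and by Berrett and Samworth (2023) for weighted two-sample estimates. Estimating the symmetric divergence as in (2) is suggested by Leonenko et al. (2008). These results do not say how $N$ must grow with $d$.

**Hubs.** In high dimension, points near the center of a sample are the nearest neighbors of many others. Newman et al. (1983) and Newman and Rinott (1985) analyzed this by letting $d\to\infty$ before $N$, and Radovanović et al. (2010) documented it on data. The closest work to ours is Chen (2026), on isotropic Gaussian samples with $d$ proportional to $\log N$. It finds the growth exponent of the number of shared neighbors and shows that mutual neighbors are rare. It also shows that hubs inflate the variance of the difference of the two within-sample edge counts, but not that of their sum. Its normal limits use a worst-case bound on the degrees, which requires $d\le c\log N$ for a small constant $c$.

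We know of no earlier limit law for (1) in growing dimension. The present work gives three results.

1. For product targets and polynomial $N$, where worst-case degree bounds are vacuous, we obtain the normal limit and the exact asymptotic variance of $\hat K$ (Theorem 1).
2. In the same setting, we obtain the exact asymptotic mean square of $\hat J$, whose order does not depend on the kurtosis (Theorem 2).
3. For a Student target, we obtain a logistic limit and a superpolynomial gap between the numbers of chains needed by the two criteria (Theorem 3).

## 3 The leading term of the 2-NN estimate

For a finite nonempty set $A\subset\mathbb R^d$, put

$$
h(x,A)=d\log\min_{y\in A}|x-y|,\qquad Q(A)=\int h(x,A)f(x)\,dx .
$$

Thus $Q(A)$ is the logarithmic error made by quantizing $f$ with $A$. Let

$$
\Delta(x,y;A)=h(x,A)-h(x,A\cup\{y\})\ge0,\qquad g(x,A)=\sum_{y\in A}\Delta(x,y;A\setminus\{y\}).
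$$

At most one term of this sum is nonzero, and $g(x,A)/d$ is the log ratio of the second smallest to the smallest distance from $x$ to $A$. For $Z_0,Z_1,\dots$ iid from $f$ and $n\ge2$, define

$$
\gamma_n=\mathbb E\,g(Z_0,\{Z_1,\dots,Z_n\})^2=n\,\mathbb E\,\Delta(Z_0,Z_n;\{Z_1,\dots,Z_{n-1}\})^2 .
$$

Since $\Delta$ decreases when $A$ grows, $\gamma_n/n$ is nonincreasing. We write $\gamma=\gamma_{N-1}$.

Let $X_{-i}$ be the sample without its $i$th point, and $X_{-12}$ the sample without its first two. Set

$$
L_i(x)=h(x,Y_{-i})-h(x,X_{-i}),\qquad \psi_i=L_i(X_i)-\int L_if .
$$

**Proposition 1.** *Let $f$ be any density with $\mathbb E\log^2|Z_0-Z_1|<\infty$, and let $N\ge3$. Then*

$$
\hat K=Q(Y)-Q(X)+\frac1N\sum_{i=1}^N\psi_i+r, \tag{3}
$$

*where*

$$
\Big\|\frac1N\sum_i\psi_i\Big\|_2\le2\sqrt{\frac\gamma N},\qquad \|r\|_2\le\frac{2+5\sqrt\gamma}N . \tag{4}
$$

*In particular, $|\mathbb E\hat K|\le(2+5\sqrt\gamma)/N$ and $\|\hat J\|_2\le10\sqrt{\gamma/N}+4/N$.*

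*Proof.* Let $e_i=\Delta(X_i,Y_i;Y_{-i})$ and $\bar g(A)=\int g(x,A)f(x)\,dx$. We have $h(X_i,Y)-h(X_i,X_{-i})=L_i(X_i)-e_i$ and $\sum_i[Q(Y_{-i})-Q(Y)]=\bar g(Y)$. Hence (3) holds with

$$
r=\log\frac N{N-1}+\frac1N\Big(\bar g(Y)-\bar g(X)-\sum_ie_i\Big).
$$

By Jensen's inequality, $\|\bar g(Y)\|_2^2\le\gamma_N$. Also $N\mathbb Ee_1^2=\gamma_N$, and exchangeability of the $Y_j$ gives

$$
N(N-1)\mathbb Ee_1e_2=\sum_{j\ne k}\mathbb E\,\Delta(X_1,Y_j;Y_{-j})\Delta(X_2,Y_k;Y_{-k})\le\mathbb E\,g(X_1,Y)g(X_2,Y)\le\gamma_N .
$$

Since $\gamma_N\le\frac32\gamma$, the bound on $r$ follows.

For the $\psi_i$ we use a leave-one-out argument in the manner of Rogers and Wagner (1978). Let $\psi_i^{(j)}$ be defined like $\psi_i$ after deleting the pair $(X_j,Y_j)$. Both $\psi_i$ and $\psi_i^{(j)}$ are centered given all pairs but the $i$th, and $\psi_i^{(j)}$ does not depend on the $j$th pair. Therefore

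$$
\mathbb E\psi_1\psi_2=\mathbb E\big(\psi_1-\psi_1^{(2)}\big)\big(\psi_2-\psi_2^{(1)}\big). \tag{5}
$$

Now $\psi_1-\psi_1^{(2)}$ is the conditionally centered version of $\Delta(X_1,X_2;X_{-12})-\Delta(X_1,Y_2;Y_{-12})$, a difference of two nonnegative variables. So (5) is at most $2\gamma/(N-1)$. By the Efron–Stein inequality,

$$
\mathbb E\psi_1^2\le\mathbb EL_1(X_1)^2=2\,\mathbb E\operatorname{Var}\big(h(X_1,Y_{-1})\mid X_1\big)\le2\gamma .
$$

Thus $\mathbb E(\sum_i\psi_i)^2\le4N\gamma$, which proves (4). Finally, $\mathbb E\hat K=\mathbb Er$, and the terms in $Q$ cancel in $\hat J$. □

The term $Q(Y)$ is the same at every iteration. On a plot of $\hat K$ against time, its fluctuation therefore looks like a bias.

## 4 Kurtosis and the number of chains

We consider a sequence of targets $f=f_d$ and sample sizes $N=N_d$. Limits are taken as $d\to\infty$, and constants do not depend on $d$. Since $\hat K$ is invariant under similarities of $\mathbb R^d$, the following conditions need only hold after such a map.

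**Assumptions.**

**(A1)** The vector $Z\sim f$ is centered and splits into independent blocks $Z^{(j)}$. Each block has at most $b_0$ coordinates and a density bounded by $C_0$.

**(A2)** For every $m$, $\sup_{d,j}\mathbb E|Z^{(j)}|^m<\infty$.

**(A3)** $N\to\infty$, and $N\le d^B$ for some constant $B$.

These conditions cover Gaussian targets with bounded condition number, the examples in the table, and the banana-shaped benchmark used by Chauveau and Vandekerkhove (2020).

Let $\Sigma$ be the covariance matrix of $Z$, and define

$$
\kappa=1+\frac{\operatorname{Var}|Z|^2}{\operatorname{tr}\Sigma^2},\qquad D=\frac{d^2\operatorname{tr}\Sigma^2}{(\operatorname{tr}\Sigma)^2},\qquad \alpha=\frac{\kappa+3}{2\kappa+2}.
$$

For iid coordinates, $\kappa$ is the usual kurtosis and $D=d$. A block with bounded density and moments cannot concentrate on a small ball or a thin spherical shell. Hence $\operatorname{tr}\Sigma$, $\operatorname{tr}\Sigma^2$, $\operatorname{Var}|Z|^2$ and $D$ are all of order $d$, and $\kappa$ stays in a compact subset of $(1,\infty)$. Put

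$$
\sigma^2=\frac{(2\kappa+2)^{3/2}\,\Gamma(\alpha)^2}{64\,(4\pi)^{1-\alpha}}\cdot\frac{D}{N^{2/(\kappa+1)}(\log N)^{2-\alpha}},\qquad N_*=\frac{d^{(\kappa+1)/2}}{(\log d)^{(3\kappa+1)/4}} . \tag{6}
$$

For the standard Gaussian target, $\sigma^2\approx0.282\,d\,N^{-1/2}(\log N)^{-5/4}$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

**Theorem 1.** *Assume (A1–3), and let $X,Y$ be independent $N$-samples from $f$.*

*(i) $\hat K/(\sqrt2\,\sigma)$ converges in law to $\mathcal N(0,1)$. Moreover $\mathbb E\hat K^2\sim2\sigma^2$ and $\mathbb E\hat K=O(\sqrt d/N)$.*

*(ii) $\hat K\to0$ in probability if and only if $N/N_*\to\infty$. If $N/N_*\to0$, then $|\hat K|\to\infty$ in probability.*

*(iii) Let $X^1,\dots,X^T$ be $N$-samples from $f$, arbitrarily dependent on one another and jointly independent of $Y$. Let $c_t\ge0$ be deterministic weights with sum $1$, and let $b>0$. All of these may depend on $d$. Then*

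$$
\mathbb P\Big(\Big|\sum_tc_t\hat K(X^t,Y)\Big|\le b\Big)\le2\Phi(b/\sigma)-1+o(1).
$$

By (iii), when $N\ll N_*$ a moving average over a given window of stationary chains misses every fixed band around zero with probability tending to one, however long the window is.

### 4.1 Scores and their tails

Set $V=(\kappa+3)\operatorname{tr}\Sigma^2$ and $s=d\sqrt V/(4\operatorname{tr}\Sigma)$, so that $s^2=(\kappa+3)D/16$. Define a score $S$ and a centrality index $H$ by

$$
d\log|x-y|=\frac d2\log(|x|^2+\operatorname{tr}\Sigma)-s\,S(x,y),\qquad H(y)=\frac{\operatorname{tr}\Sigma-|y|^2}{\sqrt{\operatorname{Var}|Z|^2}} . \tag{7}
$$

Let $\rho=(\kappa-1)/(\kappa+3)$, so that $\alpha=1/(1+\rho)$. It stays in a compact subset of $(0,1)$, and all estimates below are uniform over that set. With $G_0,G_1',G_2',G_3'$ independent standard normal variables, put

$$
G_l=\sqrt\rho\,G_0+\sqrt{1-\rho}\,G_l',\qquad l=1,2,3 .
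$$

We set $\eta=d^{-1/4}$ and $\ell=\log d$. The symbol $\varepsilon_d$ denotes any quantity that is $O(d^{-m})$ for every $m$. By (A3), it absorbs powers of $N$. Inequalities are meant for $d$ large.

**Lemma 1.** *For $k\le3$ there is a set of "good" tuples $\mathbf x=(x_1,\dots,x_k)$, of $f^{\otimes k}$-probability $1-\varepsilon_d$, whose subtuples are also good. For each good tuple, $Z\sim f$ can be coupled with $(G_0,\dots,G_k)$ so that*

$$
|H(Z)-G_0|\le\eta\quad\text{and}\quad\max_{1\le l\le k}|S(x_l,Z)-G_l|\le\eta
$$

*with probability at least $1-\varepsilon_d$, uniformly in $\mathbf x$.*

Define $u$ by $\varphi(u)/u=1/N$. Then $u^2\sim2\log N$, $\eta u\to0$ and $\ell-u\to\infty$. Levels will always be written $z_l=u+a_l/u$. Let $\alpha_1=1$, $\alpha_2=\alpha$, and

$$
P_1=\frac1N,\qquad P_2=\frac{(1+\rho)^{3/2}}{(1-\rho)^{1/2}}\,(2\pi u^2)^{\alpha-1}N^{-2\alpha}. \tag{8}
$$

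Finally, put

$$
p_{\mathbf x}(\mathbf z)=\mathbb P\big(S(x_l,Z)>z_l\text{ for all }l\big),\qquad q_x(z)=1-p_x(z),\qquad M_n(x)=\max_{j\le n}S(x,Y_j).
$$

The letters $\xi,\xi_1,\xi_2,\xi_3$ denote further independent draws from $f$.

**Lemma 2.** *The following hold for $k\in\{1,2\}$, uniformly over good tuples.*

*(a) For all $a\in\mathbb R^k$,*

$$
\mathbb P(G_l>z_l,\ 1\le l\le k)\le P_ke^{-\alpha_k\sum a_l},\qquad p_{\mathbf x}(\mathbf z)\le2P_ke^{-\alpha_k\sum a_l}+\varepsilon_d .
$$

*For fixed $a$, $p_{\mathbf x}(\mathbf z)\sim P_ke^{-\alpha_k\sum a_l}$.*

*(b) If $z\ge0$ and $n\ge N/4$, then $q_x(z)^n\le\omega(a)$. Here $\omega(a)=\exp(-ce^{-a/2})$ for $a\le0$, with a constant $c>0$, and $\omega(a)=1$ for $a>0$. If $n/N\to1$ and $a$ is fixed, then $q_x(z)^n\to\exp(-e^{-a})$.*

*(c) For $N-2\le n\le N$ and every $m$, $\|M_n(\xi)_-\|_2+\|(M_n(\xi)-\ell)_+\|_2=O(N^{-m})$.*

Since $\int e^{-\beta a}\omega(a)\,da<\infty$ for every $\beta>0$, parts (a) and (b) give

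$$
\mathbb E\int_{[0,\ell]^k}p_{\boldsymbol\xi}(\mathbf z)^j\prod_{l=1}^kq_{\xi_l}(z_l)^n\,d\mathbf z\le Cu^{-k}P_k^j\qquad(j,k\in\{1,2\},\ n\ge N/4). \tag{9}
$$

Here and in similar integrals, tuples that are not good contribute only $\varepsilon_d$.

**Lemma 3.** *Let $\Delta=\Delta(\xi,Z;A)$, where $Z\sim f$ and the $(N-2)$-sample $A$ from $f$ are independent of each other and of $\xi$. Let $\mathcal B=\{y:H(y)>\sqrt\rho\,u/2\}$. Then $\mathbb P(Z\in\mathcal B)\to0$, and*

$$
\mathbb E\Delta^2\le\frac{Cs^2}{Nu^2},\qquad \mathbb E\big[\Delta^2(\mathbb I_{\xi\in\mathcal B}+\mathbb I_{Z\notin\mathcal B})\big]=o\Big(\frac{s^2}{Nu^2}\Big).
$$

*In particular, $\gamma\le Cs^2/u^2$.*

### 4.2 Fluctuations of the quantization error

**Proposition 2.** *Under (A1–3), $\operatorname{Var}Q(Y)\sim\sigma^2$, and $(Q(Y)-\mathbb EQ(Y))/\sigma$ converges in law to $\mathcal N(0,1)$.*

*Proof.* Let $\bar M(x)$ be $M_N(x)$ clipped to $[0,\ell]$, that is,

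$$
\bar M(x)=\ell-\int_0^\ell\prod_{j=1}^N\mathbb I_{S(x,Y_j)\le z}\,dz,
$$

and let $F=\int\bar Mf$. By (7) and Lemma 2(c), $Q(Y)$ equals a constant minus $sF$, up to an $L^2$ error $O(sN^{-m})$ for every $m$. Put

$$
v=Nu^{-2}P_2\,\Gamma(\alpha)^2=N^{-(1-\rho)/(1+\rho)+o(1)} . \tag{10}
$$

Since $(1+\rho)^{3/2}(1-\rho)^{-1/2}=\sqrt2(\kappa+1)^{3/2}/(\kappa+3)$, we have $s^2v\sim\sigma^2$. It is thus enough to prove the two claims for $F$, with $v$ in place of $\sigma^2$.

*Step 1: the Hájek projection.* Up to an additive constant, $\mathbb E(F\mid Y_1=y)$ equals

$$
w(y)=\mathbb E\int_0^\ell\mathbb I_{S(\xi,y)>z}\;q_\xi(z)^{N-1}\,dz .
$$

By Fubini's theorem,

$$
\mathbb E\,w(Z)^k=\mathbb E\int_{[0,\ell]^k}p_{\boldsymbol\xi}(\mathbf z)\prod_{l=1}^kq_{\xi_l}(z_l)^{N-1}\,d\mathbf z . \tag{11}
$$

Lemma 2 and dominated convergence in the variables $a_l$ give

$$
\mathbb Ew^2\sim u^{-2}P_2\Big(\int e^{-\alpha a}e^{-e^{-a}}da\Big)^2=\frac vN .
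$$

By (9), $N(\mathbb Ew)^2=O(1/N)=o(v)$. Hence $N\operatorname{Var}w\sim v$.

*Step 2: the remainder.* Write $q=q_{\xi_1}(z_1)q_{\xi_2}(z_2)$ and $\delta=p_{\boldsymbol\xi}(\mathbf z)-p_{\xi_1}(z_1)p_{\xi_2}(z_2)$. Given $\boldsymbol\xi$, the probability that $S(\xi_l,Z)\le z_l$ for both $l$ is $q+\delta$. By orthogonality of the projection,

$$
\begin{aligned}
\operatorname{Var}\Big(F-\sum_jw(Y_j)\Big)&=\operatorname{Var}F-N\operatorname{Var}w\\
&=\mathbb E\int_{[0,\ell]^2}\big[(q+\delta)^N-q^N-N\delta q^{N-1}\big]d\mathbf z .
\end{aligned}
$$

Both $q$ and $q+\delta$ are at most $\min_lq_{\xi_l}(z_l)\le\sqrt q$. By Taylor's formula, the bracket is at most $N^2\delta^2q^{(N-2)/2}$. Moreover $\delta^2\le p_{\boldsymbol\xi}^2+p_{\xi_1}^2p_{\xi_2}^2$. So (9) bounds the variance by $CN^2u^{-2}(P_2^2+N^{-4})$. This is $o(v)$, because $P_2=N^{-2\alpha+o(1)}$ and $\alpha$ stays in a compact subset of $(1/2,1)$.

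*Step 3: truncation.* It remains to prove asymptotic normality of $\sum_jw(Y_j)$. We truncate at the typical extreme value of $H$, as is usual for the random energy model (Bovier et al., 2002). Write $w=w'+w''$, with $w'=w\,\mathbb I_{H\le u}$.

The moment $\mathbb E(w'')^2$ is given by (11) with the event $\{H(Z)>u\}$ added to $p_{\boldsymbol\xi}$. Fix $a_1,a_2$. For good tuples, the modified probability is at most

$$
\mathbb P(G_1>z_1-\eta,\ G_2>z_2-\eta,\ G_0>u-\eta)+\varepsilon_d .
$$

By Lemma 2(a), the part of this event where $\max(G_1,G_2)>u+1$ has probability $o(P_2)$. On the rest, condition on $(G_1,G_2)$. Then $G_0$ is normal, with variance at most $1$ and mean

$$
\frac{\sqrt\rho}{1+\rho}(G_1+G_2)\le\frac{2\sqrt\rho}{1+\rho}(u+1).
$$

Since $2\sqrt\rho/(1+\rho)$ is bounded away from $1$, the conditional probability of $\{G_0>u-\eta\}$ tends to zero. The modified probability is therefore $o(P_2)$, and dominated convergence gives $N\,\mathbb E(w'')^2=o(v)$. So $w''$ may be discarded, and $N\operatorname{Var}w'\sim v$.

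*Step 4: Lyapunov's condition.* The moment $\mathbb E(w')^3$ is given by (11) with $k=3$ and the event $\{H(Z)\le u\}$ added. Let $\lambda=u(1-\sqrt\rho)/\sqrt{1-\rho}$. If $G_3>z_3-\eta$ and $G_0\le u+\eta$, then

$$
G_3'>\lambda+\frac{a_3/u-2\eta}{\sqrt{1-\rho}} .
$$

This event is independent of $(G_1,G_2)$. Also $\mathbb P(G_3'>\lambda+y)\le e^{-\lambda^2/2-\lambda y}$ for all real $y$. By Lemmas 1 and 2(a), the probability in the integrand is at most

$$
4P_2\,e^{-\lambda^2/2}\exp\Big(-\alpha(a_1+a_2)-\frac{a_3}{1+\sqrt\rho}\Big)+\varepsilon_d .
$$

Integrating against $\prod_l\omega(a_l)$ yields $N\,\mathbb E(w')^3\le Cv\,e^{-\lambda^2/2}+\varepsilon_d$. Now

$$
e^{-\lambda^2/2}=N^{-\frac{1-\rho}{(1+\sqrt\rho)^2}+o(1)},\qquad \sqrt v=N^{-\frac{1-\rho}{2(1+\rho)}+o(1)},
$$

and $2(1+\rho)-(1+\sqrt\rho)^2=(1-\sqrt\rho)^2$ is bounded away from zero. Hence $N\,\mathbb E(w')^3=o(v^{3/2})$. As $w'\ge0$, Lyapunov's theorem applies. □

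### 4.3 Proof of Theorem 1

By (4), Lemma 3 and (10),

$$
\|\hat K-Q(Y)+Q(X)\|_2^2\le Cs^2/N=o(\sigma^2). \tag{12}
$$

The variables $Q(X)$ and $Q(Y)$ are iid, so Proposition 2 gives the limit law and the second moment in (i). The bound on the mean follows from Proposition 1 and $\gamma=O(d)$.

For (ii), put $\theta(n)=n(\log n)^{(3\kappa+1)/4}$. By (6), $\sigma^{\kappa+1}$ is of the same order as $\theta(N_*)/\theta(N)$. Thus $\sigma\to0$ exactly when $N/N_*\to\infty$, and $\sigma\to\infty$ when $N/N_*\to0$. Now apply (i).

For (iii), Minkowski's inequality and (12) show that the average equals $Q(Y)-\sum_tc_tQ(X^t)$ up to $o(\sigma)$ in $L^2$. Condition on the $X^t$. For each $\delta>0$, the probability in question is at most

$$
\sup_{y\in\mathbb R}\mathbb P\big(|Q(Y)-y|\le b+\delta\sigma\big)+o(1)\le2\Phi(b/\sigma+\delta)-1+o(1),
$$

because the distribution functions in Proposition 2 converge uniformly. Let $\delta\to0$. □

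## 5 Symmetrization for a smaller number of chains

The terms $Q(X)$ and $Q(Y)$ cancel in $\hat J$. We now find the exact size of what remains.

**Theorem 2.** *Assume (A1–3), and let $X,Y$ be independent $N$-samples from $f$. Then*

$$
\mathbb E\hat J^2\sim\frac{\pi^2(\kappa+3)}{48}\cdot\frac D{N\log N}.
$$

*Consequently, $\hat J\to0$ in mean square if and only if $N\log d/d\to\infty$.*

*Proof.* Adding (3) to its counterpart for $\hat K(Y,X)$ gives

$$
\hat J=\frac1N\sum_i\chi_i+r',\qquad \chi_i=L_i(X_i)-L_i(Y_i).
$$

By (4) and Lemma 3, $\|r'\|_2^2=o(s^2/(Nu^2))$.

*Diagonal terms.* Expanding the square,

$$
\mathbb E\chi_1^2=2\,\mathbb EL_1(X_1)^2-2\,\mathbb E\Big(\int L_1f\Big)^2=4s^2\,\mathbb E\operatorname{Var}(M_{N-1}(\xi)\mid\xi)-4\operatorname{Var}Q(Y_{-1}).
$$

The last term is $o(s^2/u^2)$, by Proposition 2 and (10). By Lemma 2(c), we may replace $M_{N-1}$ by its clipped version $\bar M$.

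For good $x$, Lemma 2 shows that $u(\bar M(x)-u)$ converges in law to the Gumbel distribution, uniformly in $x$. Its lower tail is bounded by $\omega$. Its upper tail is bounded by $2e^{-a}+\varepsilon_d$ and vanishes beyond $u\ell$. Its variance therefore tends to $\pi^2/6$, and

$$
\mathbb E\chi_1^2\sim\frac{2\pi^2s^2}{3u^2}\sim\frac{\pi^2(\kappa+3)D}{48\log N}.
$$

*Cross terms.* The idea is that a nearest neighbor has an atypical norm, as in the treatment of mutual neighbors by Chen (2026). Identity (5) holds for the $\chi_i$, for the same reasons as before. It expresses $\mathbb E\chi_1\chi_2$ as a signed sum of sixteen terms $\mathbb E\Delta\Delta'$, where

$$
\Delta=\Delta(U_1,W_2;W_{-12}),\qquad \Delta'=\Delta(U_2',W_1';W'_{-12}),\qquad U,W,U',W'\in\{X,Y\}.
$$

By the Cauchy–Schwarz inequality,

$$
\mathbb E\Delta\Delta'\le\|\Delta\,\mathbb I_{W_1'\in\mathcal B}\|_2\,\|\Delta'\|_2+\|\Delta\|_2\,\|\Delta'\,\mathbb I_{W_1'\notin\mathcal B}\|_2 .
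$$

The point $W_1'$ either equals $U_1$ or is independent of $\Delta$. In both cases, Lemma 3 makes the right side $o(s^2/(Nu^2))$. Hence $\mathbb E(\sum_i\chi_i)^2\sim N\,\mathbb E\chi_1^2$, which proves the equivalent. The last claim follows because $D$ is of order $d$. □

## 6 An example where polynomially many chains are not enough

Let $f$ be the spherical Student density with a fixed number $\nu>0$ of degrees of freedom. It is the law of $\sqrt R\,G$, where $G\sim\mathcal N(0,I_d)$ and $\nu/R\sim\chi^2_\nu$ are independent.

**Theorem 3.** *Let $X,Y$ be independent $N$-samples from this density.*

*(i) If $N\to\infty$ and $\log N=o(d^{1/5})$, then $4(\log N)^2\hat K/(\nu d)$ converges in law to the standard logistic distribution. In particular, $|\hat K|\to\infty$ in probability.*

*(ii) If $3\le N\le e^d$, then $\mathbb E\hat J^2\le C_\nu d^2/N$.*

*Proof.* (i) Given the scales $R,R'$ of two points, their squared distance has law $(R+R')\chi^2_d$. By the chi-square tail bounds and a union bound, all squared distances equal $d(R+R')(1+O_P(\sqrt{\log N/d}))$, uniformly over the pairs.

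Let $R_1,\dots,R_N$ be the scales of $X$, and let $m_X<m_X'$ be the two smallest. Let $m_Y$ be the smallest scale of $Y$. Then

$$
\hat K=\frac d{2N}\sum_i\log\frac{R_i+m_Y}{R_i+\min_{j\ne i}R_j}+O_P\big(\sqrt{d\log N}\big). \tag{13}
$$

The error term is $o_P(d/\log^2N)$ by assumption.

The variable $\nu/(2R)$ has a Gamma law with unit scale. By classical extreme value theory, there are constants $b_N\sim\log N$ such that the largest of $N$ copies, minus $b_N$, converges to the Gumbel law, while the second largest minus $b_N$ is tight. So $m_X$, $m_X'$ and $m_Y$ are all equivalent in probability to $\nu/(2\log N)$. Moreover, $2(\log N)^2(m_Y-m_X)/\nu$ converges to the difference of two independent Gumbel variables, which is standard logistic.

The index with $R_i=m_X$ contributes $O_P(d/N)$ to (13), which is negligible. Each other summand equals $(m_Y-m_X)/(R_i+\delta_i)$, with $\delta_i$ between $m_X$ and $m_Y$. For any $\delta>0$, we have $0\le\delta_i\le\delta$ for all these $i$ with probability tending to one. Apply the law of large numbers to $1/(R_i+\delta)$ and to $1/R_i$, and let $\delta\to0$. This shows that the average of the $1/(R_i+\delta_i)$ tends in probability to $\mathbb E(1/R)=1$. Thus

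$$
\hat K=\frac d2(m_Y-m_X)+o_P(d/\log^2N),
$$

which proves (i).

(ii) Let $Z_0,\dots,Z_{N-1}$ be iid from $f$, with scales $R_0,\dots,R_{N-1}$. Let $r_1\le r_2$ be the two smallest distances from $Z_0$ to the other points, divided by $\sqrt{dR_0}$. For $0<y\le e^{-3/2}$, Chernoff's bound gives

$$
\mathbb P(r_1\le y)\le N\,\mathbb P(\chi_d^2\le y^2d)\le N(e^{1/2}y)^d\le e^{3/2}y .
$$

Also $r_2^2$ is at most the larger of two variables, each distributed as $(1+R_1/R_0)\chi_d^2/d$. Since $\mathbb E\log^2R<\infty$, these bounds give $\mathbb E\log^2(r_2/r_1)\le C_\nu$. Hence $\gamma\le C_\nu d^2$, and Proposition 1 concludes. □

## 7 Conclusion

The cancellation of bias observed by Chauveau and Vandekerkhove (2020) persists in high dimension, but it does not keep their criterion near zero. Under (A1–3), even exact samples require $N\gg N_*$, and half of the asymptotic variance comes from the reference sample and survives any averaging over time. For a spherical Student target, $\hat K$ diverges along every polynomially bounded sequence $N\to\infty$. Exchanging the two samples and adding the results doubles the cost of the neighbor search. In mean square, it lowers the requirement to $N\gg d/\log d$ in the first case, and makes $d^2\ll N\le e^d$ sufficient in the second.

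Our limit theorems are asymptotic and do not contradict the experiments reported for $d\le50$. They concern the first neighbor and chains that have converged. We make no claim about the power of $\hat K$ or $\hat J$ to detect chains that have not.

## A Appendix: Controlling the scores

### A.1 Proof of Lemma 1

We use Theorem 1.1 of Zaitsev (1987), in the coupling form given by the Strassen–Dudley theorem. *Let $\Xi$ be a sum of independent centered vectors of $\mathbb R^k$, each bounded in norm by $\tau$. For every $\lambda>0$, $\Xi$ can be coupled with a centered Gaussian vector $G$ of the same covariance so that $\mathbb P(|\Xi-G|>\lambda)\le c_1e^{-c_2\lambda/\tau}$. The constants $c_1,c_2>0$ depend only on $k$.*

Let $\mu=\mathbb E(|Z|^2Z)$. Its $j$th block is $\mathbb E(|Z^{(j)}|^2Z^{(j)})$, which is bounded. Call a tuple good if every block of every $x_l$ has norm at most $d^{1/20}$ and if, for all $l,l'$, the numbers

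$$
|x_l|^2-\operatorname{tr}\Sigma,\qquad x_l\cdot\mu,\qquad x_l^\top\Sigma x_{l'}-\mathbb I_{l=l'}\operatorname{tr}\Sigma^2
$$

are at most $d^{3/5}$ in absolute value. For a random tuple, each of these is a sum of at most $d$ independent centered terms with bounded moments. Its $m$th absolute moment is thus $O(d^{m/2})$. By Markov's inequality and (A2), the tuple is good with probability $1-\varepsilon_d$.

Fix a good tuple and put $W_l=|Z|^2-\operatorname{tr}\Sigma-2x_l\cdot Z$. Then

$$
\operatorname{Cov}(W_l,W_{l'})=\operatorname{Var}|Z|^2-2(x_l+x_{l'})\cdot\mu+4x_l^\top\Sigma x_{l'},
$$

and $\operatorname{Cov}(W_l,|Z|^2)=\operatorname{Var}|Z|^2-2x_l\cdot\mu$. Note that $V=\operatorname{Var}|Z|^2+4\operatorname{tr}\Sigma^2$ and $\rho=\operatorname{Var}|Z|^2/V$. The covariance of

$$
\Xi=\big(H(Z),-W_1/\sqrt V,\dots,-W_k/\sqrt V\big)
$$

is therefore within $O(d^{-2/5})$ of that of $(G_0,\dots,G_k)$, which is uniformly nondegenerate.

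The vector $\Xi$ is a sum of independent centered terms, one per block. Multiply the $j$th term by the indicator of $\{|Z^{(j)}|\le d^{1/20}\}$ and recenter it. By (A2), this changes the covariance by $\varepsilon_d$, and changes $\Xi$ by $\varepsilon_d$ outside an event of probability $\varepsilon_d$. The new terms are bounded by $Cd^{-2/5}$. Zaitsev's theorem with $\lambda=d^{-1/3}$ then gives a Gaussian coupling that fails with probability $\varepsilon_d$.

The matrix square root is Lipschitz on uniformly positive definite matrices. So this Gaussian vector can be coupled with $(G_0,\dots,G_k)$ within $O(d^{-2/5}\log d)$, outside another event of probability $\varepsilon_d$.

Outside an event of probability $\varepsilon_d$ we also have $|W_l|\le2\sqrt V\log d$. In that case (7) gives

$$
S(x_l,Z)=-\frac{2\operatorname{tr}\Sigma}{\sqrt V}\log\Big(1+\frac{W_l}{|x_l|^2+\operatorname{tr}\Sigma}\Big)=-\frac{W_l}{\sqrt V}+O(d^{-2/5}\log d).
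$$

The errors add up to less than $\eta$. □

### A.2 Proof of Lemma 2

(a) The Gaussian computation is the classical one for the multivariate Mills ratio (Savage, 1962). Let $\varphi_k$ and $\Lambda$ be the density and the covariance matrix of $(G_1,\dots,G_k)$. Then $\Lambda^{-1}\mathbf 1=\alpha_k\mathbf 1$. By the definition of $u$, the constants in (8) satisfy $P_k=\varphi_k(u\mathbf 1)/(\alpha_ku)^k$. A change of variables gives

$$
\mathbb P(G_l>z_l,\ 1\le l\le k)=P_k\,\alpha_k^k\int_{y>a}\exp\Big(-\alpha_k\sum_ly_l-\frac{y^\top\Lambda^{-1}y}{2u^2}\Big)dy .
$$

This is at most $P_ke^{-\alpha_k\sum a_l}$, and equivalent to it uniformly for bounded $a$. Lemma 1 transfers both statements to $p_{\mathbf x}$, with each $a_l$ shifted by $\pm\eta u=o(1)$ and an additive error $\varepsilon_d$.

(b) For $0\le z\le u$, Lemma 1 gives

$$
p_x(z)\ge\frac{\varphi(z+\eta+1/u)}u-\varepsilon_d\ge\frac{c'}Ne^{(u^2-z^2)/2}\ge\frac{c'}Ne^{-a/2}.
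$$

The bound follows from $q_x^n\le e^{-np_x}$. The limit follows from (a) with $k=1$.

(c) Write $S=S(\xi,Y_1)$. A single block with bounded density gives $\mathbb P(|\xi-Y_1|\le y)\le Cy$ for $y\le1$. Together with (A2) and (7), this shows that $\mathbb ES^4\le d^C$. Events of probability $\varepsilon_d$ thus contribute $\varepsilon_d$ to $\mathbb ES^2$. Lemma 1 then gives $\mathbb ES^2\le C$ and $\mathbb E(S-\ell)_+^2=\varepsilon_d$, whence $\mathbb E(M_n(\xi)-\ell)_+^2=\varepsilon_d$. Finally, $q_x(0)\le2/3$ for good $x$, so

$$
\mathbb E\,M_n(\xi)_-^2\le\mathbb E\big[S^2q_\xi(0)^{n-1}\big]\le C(2/3)^n+\varepsilon_d .\qquad\square
$$

### A.3 Proof of Lemma 3

Chebyshev's inequality gives $\mathbb P(Z\in\mathcal B)\le4/(\rho u^2)\to0$.

Take $A=\{Y_1,\dots,Y_{N-2}\}$. By (7), $\Delta/s$ is the length of the possibly empty interval $[M_{N-2}(\xi),S(\xi,Z))$. Let $\bar\Delta$ be the length of its intersection with $[0,\ell]$. By Lemma 2(c), $\|\Delta/s-\bar\Delta\|_2=O(N^{-m})$ for every $m$. For good $x$, Lemma 2(a,b) gives

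$$
\begin{aligned}
\mathbb E(\bar\Delta^2\mid\xi=x)&=2\iint_{0\le z\le z'\le\ell}q_x(z)^{N-2}p_x(z')\,dz\,dz'\\
&\le\frac4{Nu^2}\int\omega(a)e^{-a}da+\varepsilon_d .
\end{aligned} \tag{14}
$$

This bound is uniform in good $x$. It proves the claims on $\mathbb E\Delta^2$ and on $\mathbb E[\Delta^2\mathbb I_{\xi\in\mathcal B}]$.

For $\mathbb E[\bar\Delta^2\mathbb I_{Z\notin\mathcal B}]$, replace $p_x(z')$ in (14) by $\mathbb P(S(x,Z)>z',\,Z\notin\mathcal B)$. For $z'=u+a'/u$ with $a'$ fixed, this probability is at most

$$
\mathbb P\big(G_1>z'-\eta,\ G_0\le\sqrt\rho\,u/2+\eta\big)+\varepsilon_d .
$$

Given a value of $G_1$ above $z'-\eta$, the variable $G_0$ is normal, with mean at least $\sqrt\rho\,(u-1)$ and variance at most $1$. The displayed quantity is therefore $o(1/N)$. Dominated convergence in (14) completes the proof. □
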